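# Load-Balancing from a Sample with a Single Potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Argue, Frieze, Gupta and Seiler. It says that after seeing a random $p$-fraction of the jobs, an online algorithm for restricted assignment on $m$ machines can achieve a fractional load of $(1+O(\varepsilon))\,\mathrm{FOpt}+O(\log^3(m/\varepsilon)/(p\varepsilon^4))$ with high probability. How much machinery does this need? We give a proof that tracks one ratio of prices and uses no probabilistic inequality besides Markov's. The algorithm runs greedy on the sample and averages the rules that greedy used. The additive term improves to $O(\log m/(p\varepsilon))$, which recovers the best known guarantee.

## 1 Introduction

In online load-balancing, each arriving job names the machines that can process it and must be placed at once. On $m$ machines the best worst-case competitive ratio is $\Theta(\log m)$ [Azar et al., 1995]. A little advance information changes this picture.

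In the *online algorithms with a sample (AOS)* model of Kaplan et al. [2020], an adversary fixes an instance $\mathcal I$. The algorithm sees a uniformly random $p$-fraction $S$ of it, and then serves $R:=\mathcal I\setminus S$ in adversarial order. The main theorem of Argue et al. [2022, Theorem 2.5] gives, with probability $1-1/\mathrm{poly}(m)$, a fractional load of

$$(1+O(\varepsilon))\cdot \mathrm{FOpt}(\mathcal I)+O\Big(\frac{\log^3(m/\varepsilon)}{p\varepsilon^4}\Big),\tag{1}$$

where $\mathrm{FOpt}$ is the optimal fractional load. Can this be proved in a few lines from first principles?

**Our Contributions.** We show that it can. With probability $1-\delta$, an algorithm we call AVERAGED-GREEDY has fractional load at most

$$(1+\varepsilon)\Big(\mathrm{FOpt}(\mathcal I)+\frac{\ln(m^2/\delta)}{p\varepsilon}\Big).\tag{2}$$

Setting $\delta=1/\mathrm{poly}(m)$ gives (1) with a smaller additive term. The whole proof is in Sections 2.1, 2.2 and 2.4, and it quotes no earlier result. The integer guarantee of Argue et al. and an extension to unrelated machines follow easily.

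Bound (2) is within a $1+O(\varepsilon)$ factor of optimal once the optimum is $\Omega(\log(m/\delta)/(p\varepsilon^2))$. Faw et al. [2026] already reach this threshold, so the contribution here is the proof.

Argue et al. state (1) for a particular algorithm, LEARN-&-LOAD. To cover that form of the theorem too, Section 3 gives a separate short analysis of their algorithm. We do not treat their results on Steiner tree and facility location.

**Our Techniques.** We give each machine a price that is exponential in the number of sample jobs greedy has put on it. For a fixed machine $v$ we follow the ratio

$$\Phi=\frac{\text{sum of all prices}}{\text{price of } v}.$$

Greedy always picks a cheapest machine, so the expected growth rate of the numerator is bounded in terms of the optimal load. The growth rate of the denominator is governed by the load that greedy's current rule would put on $v$ *over the whole instance*, unseen jobs included. The ratio starts at $m$ and cannot fall below $1$, so the second load cannot exceed the first for long.

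This one calculation handles both optimization and generalization. We never need to bound the optimum of the sample, or the algorithm's load on the sample.

### 1.1 Related Work

The proof of Argue et al. [2022] builds on the distributed algorithm of Ahmadian et al. [2021]. It estimates the optimum and then runs poly-logarithmically many rounds of weight updates, each on its own mini-sample. The analysis combines a sampling lemma, a quasi-monotonicity lemma and an expansion lemma. Gupta and Molinaro [2026] handle more general packing and covering problems, at the cost of larger poly-logarithmic factors.

The closest work is that of Faw et al. [2026]. They run a random-order algorithm on the sample, and serve each new request as that algorithm would have at a random moment of its run. AVERAGED-GREEDY follows this template, and the credit for using it in this model is theirs. Their reduction covers many more problems than ours. For load-balancing it has two ingredients:

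1. the random-order theorem of Gupta and Molinaro [2016], which rests on a regret bound and on concentration for sampling without replacement; and
2. Freedman-type inequalities for tangent sequences, which transfer the guarantee from the sample to the real input.

The calculation in Section 2.4 replaces both.

The pieces of that calculation are classical. Averaging the iterates of an online algorithm is online-to-batch conversion [Cesa-Bianchi et al., 2004], which Zhang [2005] analyzes by exponential moments. Exponential prices for load-balancing appear in Aspnes et al. [1997], and for i.i.d. jobs in Devanur et al. [2019]. The quantity $\ln\Phi$ is the relative-entropy potential for multiplicative weights [Freund and Schapire, 1999], and Grigoriadis and Khachiyan [1995] analyze such updates driven by random samples. Our observation is that the expected one-step change of $\Phi$ already proves the entire AOS guarantee.

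## 2 Load-Balancing by Averaging Greedy

Let $V$ be a set of $m\ge2$ machines and $\mathcal I$ a collection of $n$ unit jobs. We identify a job with the nonempty set $e\subseteq V$ of machines allowed for it; different jobs may have the same set. A *fractional assignment* $\mathbf X$ gives each job $e$ a probability vector $(x_{ev})_v$ supported on $e$, and

$$\mathsf{load}(\mathbf X):=\max_v\sum_{e\in\mathcal I}x_{ev}.$$

Let $\mathbf X^*$ minimize this quantity, and write $\lambda:=\mathrm{FOpt}(\mathcal I)=\mathsf{load}(\mathbf X^*)$. The optimal integer load is denoted $\mathrm{Opt}$.

The sample $S$ is a uniformly random set of $s=pn\ge1$ jobs. The algorithm knows $p$, and hence $n$. It will fix, during training, how every possible job is to be split. We bound the resulting load on all of $\mathcal I$, which bounds the load on $R$ in every arrival order.

### 2.1 The Cheapest-Machine Strategy

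Suppose that machines have prices and each job goes to its cheapest allowed machine. The only fact we need about the optimum is weak duality.

**Lemma 2.1.** *For all prices $w\in\mathbb R_{\ge0}^V$,*
$$\sum_{e\in\mathcal I}\min_{u\in e}w_u\le\lambda\sum_{u\in V}w_u.$$

*Proof.* A minimum is at most an average, so the left side is at most $\sum_e\sum_u x^*_{eu}w_u$. Now use $\sum_e x^*_{eu}\le\lambda$ for each $u$. □

### 2.2 The AOS Algorithm

We first turn $S$ into independent uniform draws $e_1,\dots,e_s$ from $\mathcal I$. Suppose $d$ distinct jobs have been drawn so far. With probability $d/n$, repeat a uniformly random one of them. Otherwise take a uniformly random unused job of $S$, which exists because $d<s$. Given the earlier draws, such a job is uniform over the $n-d$ undrawn jobs of $\mathcal I$, by symmetry. So each job of $\mathcal I$ comes next with probability $1/n$.

> **Algorithm 1: AVERAGED-GREEDY**
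>
> 1. Set $w_u\leftarrow1$ for all $u\in V$.
> 2. For $t=1,\dots,s$:
>    - let $\pi_t$ be the rule that maps any job $e$ to $\arg\min_{u\in e}w_u$ at the current prices, with ties broken by a fixed order on $V$;
>    - multiply the price of machine $\pi_t(e_t)$ by $1+\varepsilon$.
> 3. When a job $e$ arrives online, set $x_{ev}:=\frac1s\,|\{t:\pi_t(e)=v\}|$.

**Theorem 2.2.** *For every instance $\mathcal I$, every $\varepsilon>0$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ the assignment of* AVERAGED-GREEDY *satisfies*
$$\mathsf{load}(\mathbf X)\le(1+\varepsilon)\Big(\lambda+\frac{\ln(m^2/\delta)}{p\varepsilon}\Big).$$

The cheapest allowed machine is the one that has received the fewest draws. Thus step 2 is the ordinary greedy algorithm, and $\mathbf X$ does not depend on $\varepsilon$. Choosing the best $\varepsilon$ in the analysis turns the bound into $\big(\sqrt\lambda+\sqrt{\ln(m^2/\delta)/p}\,\big)^2$.

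### 2.3 Averaged Greedy: Extensions

To get an integer assignment, send each arriving job $e$ to $\pi_t(e)$ for a fresh uniformly random $t$. This strengthens the guarantee against $\mathbb E[\mathrm{Opt}(R)]$ announced in equation (2) of Argue et al.

**Corollary 2.3.** *For $\varepsilon\in(0,1/2]$, there is an AOS algorithm that assigns $R$ integrally with expected maximum load at most*
$$(1+O(\varepsilon))\,\mathbb E[\mathrm{Opt}(R)]+O\Big(\frac{\log m}{\varepsilon\min(p,\varepsilon)}\Big).$$

Theorem 2.2 also holds for unrelated machines, where job $e$ has size $q_{eu}\in[0,1]$ on machine $u\in e$. This includes related machines with speeds at least $1$. The rule $\pi_t$ now minimizes $q_{eu}w_u$, and the price of the chosen machine $u$ is multiplied by $1+\varepsilon q_{e_tu}$. Appendix A proves both extensions.

### 2.4 Proof of Theorem 2.2

Fix a machine $v$. Let $L_t$ be the number of jobs of $\mathcal I$ that the rule $\pi_t$ maps to $v$. The load of $v$ under $\mathbf X$ is then $L:=\frac1s\sum_tL_t$. Write $W:=\sum_uw_u$, and let $\Phi_t$ be the value of $W/w_v$ after round $t$. Note that $\Phi_0=m$ and $\Phi_s\ge1$.

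Condition on $e_1,\dots,e_{t-1}$. This fixes $L_1,\dots,L_t$ and the prices $w$ at the start of round $t$. Let $u:=\pi_t(e_t)$. Since $e_t$ is uniform on $\mathcal I$, Lemma 2.1 and the definition of $L_t$ give

$$\mathbb E\Big[\frac{w_u}W\Big]\le\frac\lambda n\qquad\text{and}\qquad\Pr[u=v]=\frac{L_t}n.\tag{3}$$

The round adds $\varepsilon w_u$ to $W$, and it multiplies $w_v$ by $1+\varepsilon$ if $u=v$. Hence

$$\frac{\Phi_t}{\Phi_{t-1}}=\Big(1+\frac{\varepsilon w_u}W\Big)\Big(1-\frac{\varepsilon\,\mathbf 1_{(u=v)}}{1+\varepsilon}\Big)\le1+\frac{\varepsilon w_u}W-\frac{\varepsilon\,\mathbf 1_{(u=v)}}{1+\varepsilon}.\tag{4}$$

Put $D_t:=\frac\varepsilon n\big(\frac{L_t}{1+\varepsilon}-\lambda\big)$. By (3) and (4),

$$\mathbb E[\Phi_t\mid e_1,\dots,e_{t-1}]\le\Phi_{t-1}(1-D_t)\le\Phi_{t-1}\exp(-D_t).$$

Since the conditioning fixes $D_1,\dots,D_t$, the unconditional expectation of $\Phi_t\exp(D_1+\dots+D_t)$ does not increase with $t$. Using $\Phi_s\ge1$ and $s=pn$, we get

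$$\mathbb E\Big[\exp\Big(p\varepsilon\Big(\frac L{1+\varepsilon}-\lambda\Big)\Big)\Big]\le\Phi_0=m.$$

By Markov's inequality, the exponent exceeds $\ln(m^2/\delta)$ with probability at most $\delta/m$. A union bound over the $m$ machines proves the theorem. □

## 3 LEARN-&-LOAD without the Expansion Lemma

The guarantee (1) is now proved. This section is for the reader who wants it for the original algorithm, which outputs a single weight vector $\theta\in\mathbb R_{>0}^V$. It splits each job by the proportional rule $x_{ev}=\theta_v/\sum_{u\in e}\theta_u$ for $v\in e$ [Agrawal et al., 2018; Lattanzi et al., 2020]. Let $L_v(J,\theta)$ be the load that a set $J$ of jobs then puts on $v$.

Fix $\varepsilon\in(0,1)$ and a large constant $C$, and set

$$a:=1+\varepsilon,\qquad T:=\Big\lceil1+\frac{\ln(2m/\varepsilon)}{\ln a}\cdot\frac{\ln m}{\ln(1+\varepsilon/2)}\Big\rceil,\qquad k:=\frac{CT\ln(m/\varepsilon)}{p\varepsilon^2}.$$

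LEARN-&-LOAD takes random disjoint mini-samples $S_1,\dots,S_T\subseteq S$ of size $b:=\lfloor s/T\rfloor$ and starts from $\theta^0=\mathbf 1$. In round $t$ it *cuts* the weight of $v$, dividing it by $a$, if

$$\tfrac nb\,L_v(S_t,\theta^{t-1})>a^4\widehat Z,\qquad\text{where }\widehat Z:=\max\big(k,\tfrac nb\,\mathrm{FOpt}(S_1)\big).$$

Otherwise it *keeps* that weight. (The original description leaves open which jobs are used for $\widehat Z$. We use $S_1$.)

**Theorem 3.1.** *With probability $1-1/\mathrm{poly}(m)$, every machine has $L_v(R,\theta^T)\le a^8\max(\lambda,k)$. In particular,* LEARN-&-LOAD *achieves* (1).

Appendix B derives this from Chernoff bounds and the following lemma. The first paragraph of the lemma's proof is the quasi-monotonicity argument of Argue et al. The rest replaces their expansion argument by Lemma 2.1.

**Lemma 3.2.** *Let $J$ be a nonempty set of jobs, and let $\gamma\ge\mathrm{FOpt}(J)$. Suppose that in every round $t$, a weight $\theta_v$ is cut only if $L_v(J,\theta^{t-1})\ge a^2\gamma$, and is kept only if $L_v(J,\theta^{t-1})\le a^6\gamma$. Then the final loads $X_v:=L_v(J,\theta^T)$ are all at most $a^7\gamma$.*

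*Proof.* A round multiplies each denominator $\sum_{u\in e}\theta_u$ by a factor in $[1/a,1]$. So it multiplies the load of $v$ by a factor in $[1/a,1]$ if $\theta_v$ is cut, and in $[1,a]$ if $\theta_v$ is kept. Looking at the last round of each kind, we get $X_v\ge a\gamma$ if $\theta_v$ was ever cut, and $X_v\le a^7\gamma$ if it was ever kept. It remains to show that no weight is cut $T$ times.

Write $\theta=\theta^T$. Define $\beta\in(0,1)$ by $m^\beta=1+\varepsilon/2$, and take prices $w_v:=\theta_v^{-\beta}-1\ge0$. By the concavity of $z\mapsto z^\beta$, each job $e$ satisfies

$$1+\sum_{v\in e}x_{ev}w_v\le\Big(\sum_{v\in e}\frac{x_{ev}}{\theta_v}\Big)^\beta=\Big(\frac{|e|}{\sum_{u\in e}\theta_u}\Big)^\beta\le\Big(1+\frac\varepsilon2\Big)\Big(1+\min_{v\in e}w_v\Big).$$

Sum over $e\in J$, and use Lemma 2.1 for $J$ along with $|J|\le m\gamma$. Since $w_v>0$ implies $X_v\ge a\gamma$, we obtain

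$$(1+\varepsilon)\gamma\sum_vw_v\le\sum_vX_vw_v\le\Big(1+\frac\varepsilon2\Big)\gamma\sum_vw_v+\frac\varepsilon2\,m\gamma.$$

Thus $\sum_vw_v\le m$. A weight cut $T$ times would have $w_v=a^{\beta T}-1\ge2m/\varepsilon-1>m$, which is impossible. □

## 4 Conclusions

The AOS guarantee for load-balancing follows from weak duality and the one-step change of a single ratio. One question remains. AVERAGED-GREEDY stores its whole run on the sample, whereas LEARN-&-LOAD stores only $m$ weights and pays a larger additive term. Can one learn a single weight vector whose proportional allocation achieves (2)?

## A Proofs from Section 2.3

*Proof of Corollary 2.3.* We may assume $p<1$. Run Algorithm 1 with only $s':=\min(s,\lceil\varepsilon n\rceil)$ draws. Theorem 2.2 applies with $s'/n\ge\min(p,\varepsilon)$ in place of $p$. Integrating its tail bound gives

$$\mathbb E[\mathsf{load}(\mathbf X)]\le(1+\varepsilon)\Big(\lambda+\frac{1+2\ln m}{\varepsilon\min(p,\varepsilon)}\Big).\tag{5}$$

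Condition on the first $s'-1<\varepsilon n$ draws, which determine $\mathbf X$. Now $R$ is a uniformly random set of $(1-p)n$ undrawn jobs. So any set $A$ of jobs lies in $R$ with probability at most $\rho^{|A|}$, where $\rho:=(1-p)/(1-\varepsilon)$. Let $Y_v$ be the number of jobs of $R$ that the random rules send to $v$. Expanding over subsets of these jobs,

$$\mathbb E\big[(1+\varepsilon)^{Y_v}\big]\le\sum_{A\subseteq\mathcal I}\prod_{e\in A}\varepsilon\rho x_{ev}=\prod_{e\in\mathcal I}(1+\varepsilon\rho x_{ev})\le\exp(\varepsilon\rho\,\mathsf{load}(\mathbf X)).$$

Sum over $v$, and apply Jensen's inequality and $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$. Under the same conditioning,

$$\mathbb E\big[\max_vY_v\big]\le(1+\varepsilon)\Big(\rho\,\mathsf{load}(\mathbf X)+\frac{\ln m}\varepsilon\Big).\tag{6}$$

Finally, fix an optimal assignment for each possible $R$. Let $y_{ev}$ be the probability that this assignment sends $e$ to $v$, given only that $e\in R$. Then $y$ is a fractional assignment of $\mathcal I$ with load at most $\mathbb E[\mathrm{Opt}(R)]/(1-p)$. Hence $\rho\lambda\le\mathbb E[\mathrm{Opt}(R)]/(1-\varepsilon)$. Averaging (6) over the draws and substituting (5) completes the proof. □

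*Proof of Theorem 2.2 for unrelated machines.* The proof of Lemma 2.1 now gives $\sum_e\min_{u\in e}q_{eu}w_u\le\lambda W$. In Section 2.4, let $L_t$ be the total size that $\pi_t$ puts on $v$, and write $q:=q_{e_tu}$. Then (3) becomes $\mathbb E[qw_u/W]\le\lambda/n$ and $\mathbb E[q\mathbf 1_{(u=v)}]=L_t/n$. Since $q\le1$, (4) becomes

$$\frac{\Phi_t}{\Phi_{t-1}}=\Big(1+\frac{\varepsilon qw_u}W\Big)\Big(1-\frac{\varepsilon q\,\mathbf 1_{(u=v)}}{1+\varepsilon q}\Big)\le1+\frac{\varepsilon qw_u}W-\frac{\varepsilon q\,\mathbf 1_{(u=v)}}{1+\varepsilon}.$$

The rest of the proof is unchanged. □

## B Proofs from Section 3

We use the following standard form of the Chernoff bound, which holds without replacement by Hoeffding [1963, Theorem 4]. Let $Y$ be the sum of a uniformly random fixed-size subset of a list of numbers in $[0,1]$. Then for $M\ge\mathbb E[Y]$ and $\eta\in(0,1)$,

$$\Pr\big[\,|Y-\mathbb E[Y]|>\eta M\,\big]\le2\exp(-\eta^2M/3).$$

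*Proof of Theorem 3.1.* If $n\le k$, every assignment meets the bound. So assume $n>k$, which gives $b\ge pn/(2T)$.

Write $y\approx z$ if $\max(y,k)$ and $\max(z,k)$ are within a factor $\sqrt a$ of each other. For $f:\mathcal I\to[0,1]$, let $\bar f(A):=\frac n{|A|}\sum_{e\in A}f(e)$. Suppose $A$ is a uniformly random subset of $B\subseteq\mathcal I$, of a fixed size at least $b$. The Chernoff bound with $\eta=\varepsilon/4$ and $M=\frac{|A|}n\max(\bar f(B),k)$ shows that

$$\bar f(A)\approx\bar f(B)\quad\text{except with probability }2(\varepsilon/m)^{C/96}.\tag{7}$$

We use (7) only $O(mT)$ times. For large enough $C$, all these uses succeed with probability $1-1/\mathrm{poly}(m)$. Let $J:=R\cup S_T$.

*The loads.* The sets $S_1,\dots,S_{t-1}$ determine $\theta^{t-1}$. Given these sets, each of $S_t$ and $J$ is a uniformly random subset of $B:=\mathcal I\setminus(S_1\cup\dots\cup S_{t-1})$. So for all $v$ and $t$,

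$$\tfrac nbL_v(S_t,\theta^{t-1})\approx\tfrac n{|B|}L_v(B,\theta^{t-1})\approx\tfrac n{|J|}L_v(J,\theta^{t-1}).\tag{8}$$

*The optimum.* For $A\in\{S_1,J\}$ we claim that $\frac n{|A|}\mathrm{FOpt}(A)\approx\lambda$. For the upper bound, apply (7) with $B=\mathcal I$ to $f(e)=x^*_{ev}$, for each $v$. For the lower bound, the max-flow min-cut theorem gives a nonempty $U\subseteq V$ such that exactly $\lambda|U|$ jobs satisfy $e\subseteq U$. Apply (7) to $f(e)=\mathbf 1_{(e\subseteq U)}/|U|$, for which $\bar f(\mathcal I)=\lambda$ and $\bar f(A)\le\frac n{|A|}\mathrm{FOpt}(A)$.

Now let $\Gamma:=\max\big(k,\frac n{|J|}\mathrm{FOpt}(J)\big)$. The claim gives $\Gamma/a\le\widehat Z\le a\Gamma$ and $\Gamma\le a\max(\lambda,k)$. By (8), the quantity $\frac n{|J|}L_v(J,\theta^{t-1})$ is at least $a^2\Gamma$ when $\theta_v$ is cut, and at most $a^6\Gamma$ when it is kept. So Lemma 3.2 applies with $\gamma=\Gamma|J|/n$, and

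$$L_v(R,\theta^T)\le L_v(J,\theta^T)\le a^7\Gamma\le a^8\max(\lambda,k).$$

Since $k=O(\log^3(m/\varepsilon)/(p\varepsilon^4))$, this gives (1). □
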